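# The Complexity of Preprocessing Shortest Path Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each arc cost of a directed network is known only to lie in an interval, and that no choice of costs creates a negative cycle. Given a root, some required arcs and some forbidden arcs, can the costs be chosen so that a shortest path tree contains every required arc and no forbidden arc? For required arcs, Lai and Orlin showed that the corresponding question is easy for minimum cost spanning trees and NP-complete for shortest $s$-$t$ paths. We show that for shortest path trees it is equivalent to deciding the winner of a mean payoff game. Every game can be encoded in an acyclic network of depth three, with intervals of equal width and no forbidden arcs. Together with a recently announced algorithm for these games, the equivalence yields a strongly polynomial algorithm. In an acyclic network, the size of the least sup norm perturbation that meets the requirements, when there is one, is itself the value of a game. The problem becomes NP-complete if there are two roots, if the intervals permit negative cycles, if perturbations are measured in the $L_1$ norm, or if the tree is to minimize its total arc cost. The last result shows that the tractability of preprocessing for matroids does not extend to greedoids unless P = NP.

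**Key Words.** Preprocessing, Partial Inverse Optimization, Shortest Path Trees, Mean Payoff Games

## 1. INTRODUCTION

Let $G=(N,A)$ be a directed network with $n\ge 2$ nodes, $m$ arcs, and a root $s$ from which every node can be reached. A *tree* is a set of arcs that contains no directed cycle, no arc entering $s$, and exactly one arc entering each other node. If the cost vector $d$ has no negative cycle, a tree is a *shortest path tree for $d$* when each of its paths from $s$ is a shortest path in $G$.

### The Tree Preprocessing Problem.

INSTANCE. A network $G$ with root $s$, disjoint arc sets $J_1$ and $J_0$, and integer vectors $l\le u$ such that no directed cycle has negative cost with respect to $l$.

QUESTION. Are there a tree $T$ and a real vector $d$ such that

- i. $J_1\subseteq T$ and $J_0\cap T=\emptyset$;
- ii. $l\le d\le u$; and
- iii. $T$ is a shortest path tree for $d$?

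We call such a pair $(T,d)$ a *certificate*. An instance is *uniform* if (ii) has the form $\|d-c\|_\infty\le K$.

Lai and Orlin [15] studied these questions for 0-1 optimization problems. Their Preprocessing Problem is the uniform case with one required element and no forbidden ones. Their Generalized Preprocessing Problem allows unequal intervals and many required elements, and their Weighted Minimax Partial Inverse Problem also allows forbidden elements. They proved that the first problem is NP-complete for $s$-$t$ paths in acyclic networks, even with $K=1$. They solved the second for matroids and for lattices, in each case by optimizing at one corner of the box of costs.

A shortest path tree is a spanning tree, and it is also a collection of shortest paths. It is therefore natural to ask on which side of this classification it falls. No rule based on corners can work. For example, let $(s,a)$ have the interval $[0,2]$, let $(s,b)$ and $(s,b')$ cost 1, and let $(a,b)$ and $(a,b')$ cost 0. Requiring $(s,b)$ and $(a,b')$ forces the cost of $(s,a)$ to be exactly 1.

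Our main result is that the Tree Preprocessing Problem is equivalent to deciding the winner of a mean payoff game (Theorems 1 and 6). Each of the two transformations increases the size of the graph by at most a constant factor, and the magnitude of the numbers by at most a polynomial factor.

Whether these games can be solved in polynomial time was open for decades (see Zwick and Paterson [20]). Preprints from 2026 give a quasipolynomial algorithm [19] and strongly polynomial bounds [17], [21]. Using the bound stated in [17], we obtain a strongly polynomial algorithm for the Tree Preprocessing Problem (Corollary 1). This corollary is the only result of ours that depends on those preprints, whose proofs we have not checked. We give direct polynomial algorithms for narrow intervals and for a single required arc. We also show that four small changes in the problem each make it NP-complete.

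### Relation to Inverse Optimization and to Games.

If $J_1$ is an entire tree, we have an ordinary inverse problem. Ahuja and Orlin [1] reduced the sup norm inverse problem for minimum cost flows to a minimum mean cycle problem, which is a mean payoff game with one player. Theorem 7 shows that leaving part of the tree unspecified brings in the second player.

Results on partial inverse problems with bounds have mostly been hardness results. Besides [15], these include the work of Chanas and Zieliński [6] on possibly critical activities, that of Ley and Merkert [16] on costs that may only increase, and the $\Sigma_2^p$-completeness theorems of Grüne et al. [12] for NP-hard underlying problems.

Three papers deal more directly with shortest path trees. Call and Holmberg [5] proved that it is NP-complete to realize required and forbidden arcs for a collection of roots that share one cost vector. Theorem 2 is a counterpart for two roots and bounded costs. Cui and Hochbaum [7] solved a single-source inverse problem in which all distances are prescribed. Joswig and Schröter [14] used tropical geometry to list the shortest path trees that arise as costs range over intervals, in time that grows with the number of trees. We know of no earlier classification of the Tree Preprocessing Problem.

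We borrow two tools. The first is the correspondence between mean payoff games and systems of min-plus inequalities; see Möhring, Skutella, and Stork [18], Bezem, Nieuwenhuis, and Rodríguez-Carbonell [3], and Akian, Gaubert, and Guterman [2]. The second is the lifting method of Brim et al. [4], on which Algorithm 2 is based.

Section 2 contains background and three lemmas on node potentials. Section 3 transforms games into preprocessing instances, and Section 4 gives the NP-completeness results. Section 5 transforms preprocessing instances into games. Section 6 gives the direct algorithms, and Section 7 concludes.

## 2. ADDITIONAL NOTATION AND BACKGROUND

### Trees and Potentials

Paths and cycles are directed and do not repeat nodes, while walks may repeat nodes. We write $\mathrm{dist}(v)$ for the distance from $s$ to $v$ with respect to $d$. An arc $(i,j)$ is *tight* if $\mathrm{dist}(j)=\mathrm{dist}(i)+d_{ij}$. If all cycles have positive cost, then choosing one tight arc into each node other than $s$ always gives a shortest path tree.

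If $J_1$ contains an arc into $s$, or two arcs into the same node, the answer is no. Otherwise, we define a set $A_v$ of *admissible* arcs for each $v\ne s$. If an arc of $J_1$ enters $v$, then $A_v$ consists of that arc. If not, $A_v$ consists of all arcs entering $v$ that are not in $J_0$. The answer is also no if some $A_v$ is empty. We exclude these trivial cases from now on. A tree then satisfies (i) if and only if all of its arcs are admissible.

**Lemma 1.** *A tree $T$ is a shortest path tree for some $d$ with $l\le d\le u$ if and only if the system*

$$\pi_j-\pi_i\le u_{ij}\quad\text{for each }(i,j)\in A, \tag{1a}$$

$$\pi_j-\pi_i\ge l_{ij}\quad\text{for each }(i,j)\in T \tag{1b}$$

*has a solution. The solutions with $\pi_s=0$ are exactly the distance vectors of such cost vectors $d$.*

**Proof.** If $T$ is a shortest path tree for $d$, the distances satisfy $\pi_j-\pi_i\le d_{ij}$, with equality on $T$. This gives (1). Conversely, given $\pi$, let $d_{ij}=\pi_j-\pi_i$ on $T$ and $d_{ij}=u_{ij}$ elsewhere. Then $l\le d\le u$. The reduced costs $d_{ij}+\pi_i-\pi_j$ are nonnegative and vanish on $T$. So $T$ is a shortest path tree, and $\mathrm{dist}(v)=\pi_v-\pi_s$. ♦

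An instance is *positive* if every cycle has positive cost with respect to $l$. In particular, acyclic instances are positive.

**Lemma 2.** *Let $L=n^2+1$, and let $l'_a=Ll_a+1$ and $u'_a=Lu_a+n$ for each arc $a$. The instance with bounds $l',u'$ is positive. For every tree $T$, system (1) is solvable for $l',u'$ if and only if it is solvable for $l,u$.*

**Proof.** A cycle $C$ has $l'(C)=L\,l(C)+|C|>0$. Suppose that $\pi$ solves (1) for $l,u$, and let $h_v$ be the depth of $v$ in $T$. Then $h_j-h_i$ equals 1 on the arcs of $T$ and is less than $n$ on all arcs. Hence $L\pi+h$ solves (1) for $l',u'$.

Now suppose that (1) has no solution for $l,u$. Its constraint network has an arc $(i,j)$ of length $u_{ij}$ for each $(i,j)\in A$, and an arc $(j,i)$ of length $-l_{ij}$ for each $(i,j)\in T$. This network contains a negative cycle, which has at most $n$ arcs and, by integrality, length at most $-1$. For the bounds $l',u'$, the same cycle has length at most $-L+n^2<0$. ♦

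In a positive instance, the tree can be eliminated from system (1).

**Lemma 3.** *A positive instance, even with real bounds, is a yes-instance if and only if the system*

$$\pi_v\ge \pi_j-u_{vj}\quad\text{for each }(v,j)\in A, \tag{2a}$$

$$\pi_v\ge \min\{\pi_i+l_{iv}:(i,v)\in A_v\}\quad\text{for each }v\ne s \tag{2b}$$

*has a solution. The solutions with $\pi_s=0$ are exactly the distance vectors of certificates. Given a solution, any choice of one arc $(i,v)\in A_v$ with $\pi_v\ge\pi_i+l_{iv}$ for each $v\ne s$ is the tree of a certificate.*

**Proof.** The distances of a certificate satisfy (1), and hence (2). Conversely, let $\pi$ solve (2), and choose arcs as stated. If the chosen arcs contained a cycle $C$, adding their inequalities would give $l(C)\le0$. So they form a tree. This tree satisfies (i) and (1), and Lemma 1 applies. ♦

### Mean Payoff Games

A *mean payoff game* is played on a finite directed graph, whose nodes are called *positions* and whose arcs are called *moves*. Each position belongs to one of two players, Max and Min, and has at least one move leaving it. Each move $(v,w)$ has a reward $r_{vw}$. A token is moved forever, always by the owner of its current position. Max wants the long run average reward per move to be large, and Min wants it to be small. A strategy is *positional* if it selects one fixed move at each of the player's positions. We let $\nu$ be the number of positions, and let $W=\max(1,\|r\|_\infty)$.

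**Game Property 1** (Ehrenfeucht and Mycielski [9]; Gurvich, Karzanov, and Khachiyan [13]). *There are numbers $\mathrm{val}(v)$ and a positional strategy for each player with the following property. From every starting position $v$, the strategy of Max guarantees a lower limit of the average reward of at least $\mathrm{val}(v)$, and the strategy of Min guarantees an upper limit of at most $\mathrm{val}(v)$.*

Such strategies are called *optimal*. Given numbers $p_v$, we call a move $(v,w)$ *good* if $p_v\ge r_{vw}+p_w$. Along a sequence of good moves the total reward stays bounded above. The following converse is standard.

**Game Property 2.** *Fix an optimal strategy of Min. Let $H$ consist of the moves it selects and all moves of Max, and let $U=\{v:\mathrm{val}(v)\le0\}$. No move of $H$ leaves $U$. There are numbers $p_v\in[0,(\nu-1)W]$, for $v\in U$, that make every move of $H$ within $U$ good.*

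Indeed, $\mathrm{val}(v)$ is the largest mean reward of a cycle reachable from $v$ in $H$. So $U$ is closed in $H$ and contains no cycle of $H$ with positive reward. One may take $p_v$ to be the largest reward of a path in $H$, possibly empty, that starts at $v$.

**The Mean Payoff Game Problem.**

INSTANCE. A mean payoff game with integer rewards, and a position $v_0$.

QUESTION. Is $\mathrm{val}(v_0)\le0$?

## 3. A TRANSFORMATION FROM MEAN PAYOFF GAMES

In this section, we show that very simple preprocessing instances already encode all games.

**Theorem 1.** *The Mean Payoff Game Problem transforms in polynomial time to the Tree Preprocessing Problem. The resulting instance is uniform, with $J_0=\emptyset$ and $l>0$. Its network is acyclic, has no path of more than three arcs, and has a number of nodes and arcs linear in the number of moves.*

**Proof.** Let $K=\nu W$. We first describe the game by inequalities. For each move $(v,w)$ of Max, we write

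$$p_v\ge\min\{p_w+r_{vw},\ p_{v_0}+K\}. \tag{3a}$$

For each position $v$ of Min, we write

$$p_v\ge\min\big(\{p_w+r_{vw}:(v,w)\text{ is a move}\}\cup\{p_{v_0}+K\}\big). \tag{3b}$$

**Lemma 4.** *If $\mathrm{val}(v_0)\le0$, then (3) has a solution with all entries in $[0,2K]$. If (3) has any real solution, then $\mathrm{val}(v_0)\le0$.*

**Proof.** Suppose that $\mathrm{val}(v_0)\le0$. Define $p$ on $U$ by Game Property 2, and put $p_v=p_{v_0}+K$ outside $U$. This vector solves (3) and has the required range.

Now let $p$ be any solution, and let $R$ be the set of positions reachable from $v_0$ by good moves. Each $v\in R$ is reached in at most $\nu-1$ good moves, and so

$$p_v\le p_{v_0}+(\nu-1)W<p_{v_0}+K.$$

An inequality with left side $p_v$ must therefore be satisfied by a term other than $p_{v_0}+K$. Thus every move of Max from $R$ is good, and Min has a good move at each of her positions in $R$. Starting from $v_0$, she can ensure that only good moves are played. Hence $\mathrm{val}(v_0)\le0$. ♦

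We continue the proof of Theorem 1. Each inequality $C$ of (3) has the form

$$p_{v(C)}\ge\min\{p_w+b:(w,b)\in E_C\},$$

where every constant satisfies $|b|\le K$. If a variable occurs more than once on the right, we keep only its smallest constant. The network has the root $s$, a node $x_v$ for each position $v$, and nodes $q_C$ and $t_C$ for each inequality $C$. Its arcs are as follows.

| Arc | Cost $c$ | Interval $[c-K,\,c+K]$ |
|---|---|---|
| $(s,x_v)$ | $3K$ | $[2K,\,4K]$ |
| $(x_w,q_C)$ for $(w,b)\in E_C$ | $3K+b$ | $[2K+b,\,4K+b]$ |
| $(q_C,t_C)$ | $3K$ | $[2K,\,4K]$ |
| $(x_{v(C)},t_C)$ | $3K$ | $[2K,\,4K]$ |

Let $J_1$ consist of the arcs $(q_C,t_C)$. The instance has all of the stated structural properties.

Suppose first that $\mathrm{val}(v_0)\le0$, and let $p$ solve (3) with entries in $[0,2K]$. Put $d(s,x_v)=2K+p_v$. Give the arcs $(x_{v(C)},t_C)$ their upper bounds, and give the remaining arcs their lower bounds. The best path to $t_C$ through $q_C$ costs $6K+\min\{p_w+b:(w,b)\in E_C\}$. The only path to $t_C$ that avoids $q_C$ costs $6K+p_{v(C)}$. By (3), every arc of $J_1$ is tight, and so some shortest path tree contains $J_1$.

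Suppose next that $(T,d)$ is a certificate, and put $p_v=d(s,x_v)$. For each $C$, the tree path to $t_C$ is $s,x_w,q_C,t_C$ for some $(w,b)\in E_C$. Its cost is at least $p_w+b+4K$. It is no more expensive than the path $s,x_{v(C)},t_C$, which costs at most $p_{v(C)}+4K$. So $p$ solves (3), and $\mathrm{val}(v_0)\le0$ by Lemma 4. ♦

## 4. HARDNESS RESULTS FOR FOUR NEIGHBORING PROBLEMS

In this section, we change in turn the number of roots, the assumption on cycles, the norm, and the objective. The first three problems are in NP because, once the trees have been guessed, the conditions on $d$ and the potentials form a linear program. The fourth is in NP by [15, Theorem 1], since a minimum cost arborescence can be found in polynomial time [8]. For the NP-completeness of 3-SAT and Vertex Cover, see [11].

The first two transformations are from 3-SAT and have $K=1$. Both have a node $z$ for each literal $z$, and both use the following *clause gadget*. For each clause $C$ there are nodes $q_C$ and $t_C$. The arcs $(z,q_C)$ for $z\in C$ and the arc $(q_C,t_C)$ have cost 2. The arc $(s,t_C)$ has cost 3. The arc $(q_C,t_C)$ is required to be in the tree rooted at $s$.

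If the required arc is tight, then $\mathrm{dist}(z)+1+1\le4$ for some $z\in C$. Conversely, if $\mathrm{dist}(z)\le2$ for some $z\in C$, we make the required arc tight by giving cost 4 to $(s,t_C)$ and cost 1 to the other arcs of the gadget. No arc leaves $\{q_C,t_C\}$, so the gadget affects no other distances. It therefore suffices to build the rest of the network, with its own requirements, so that the following hold.

- (a) Whenever these requirements are met, no two complementary literals both have distance at most 2 from $s$.
- (b) For every truth assignment, these requirements can be met with all true literals at distance 2 from $s$.

**Theorem 2.** *Suppose that two roots $s$ and $s'$ are given, each with a set of required arcs. It is NP-complete to decide whether there is one vector $d$ with $\|d-c\|_\infty\le1$ for which each root has a shortest path tree, on the nodes it can reach, containing its required arcs. This holds for acyclic networks with $c\ge2$.*

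**Proof.** For each literal $z$, add a node $a_z$ and arcs $(s,a_z)$ and $(a_z,z)$ of cost 2. For each variable $x$, add arcs $(s',a_x)$ and $(x,a_{\bar x})$ of cost 2, and an arc $(s',\bar x)$ of cost 10. The last arc is required for the root $s'$.

If this requirement is met, comparison with the path $s',a_x,x,a_{\bar x},\bar x$ gives

$$9\le d(s',\bar x)\le 6+d(a_x,x)+d(a_{\bar x},\bar x).$$

So $d(a_x,x)$ and $d(a_{\bar x},\bar x)$ are not both 1. Every path from $s$ to a literal $z$ has at least two arcs and ends with $(a_z,z)$, and every arc costs at least 1. This proves (a).

For (b), let $d(s,a_z)=1$ for all $z$. Let $d(a_z,z)$ be 1 if $z$ is true and 2 if $z$ is false. Let $d(s',a_x)=d(x,a_{\bar x})=3$ and $d(s',\bar x)=9$. The true literals are at distance 2 from $s$, and both paths from $s'$ to $\bar x$ cost 9. ♦

**Theorem 3.** *Suppose that $l$ is allowed to have negative cycles, while the vector $d$ in a certificate must have none. Then the Tree Preprocessing Problem is NP-complete, even for uniform instances with $K=1$.*

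**Proof.** For each literal $z$, add a node $y_z$ and four arcs: $(s,z)$ of cost 3, $(s,y_z)$ of cost 7, $(z,y_z)$ of cost 2, and $(y_z,y_{\bar z})$ of cost 0. The arcs $(z,y_z)$ are forbidden.

A tree must enter each set $\{y_x,y_{\bar x}\}$. It therefore contains $(s,y_z)$ for $z=x$ or $z=\bar x$. For this literal, $6\le d(s,y_z)\le\mathrm{dist}(z)+3$, which proves (a).

For (b), let $z$ be the true literal of a variable. Put $d(s,z)=2$ and $d(s,\bar z)=3$. Give cost 3 to both forbidden arcs, and cost 6 to $(s,y_z)$ and $(s,y_{\bar z})$. Put $d(y_{\bar z},y_z)=-1$ and $d(y_z,y_{\bar z})=1$. There is no negative cycle, $\mathrm{dist}(y_{\bar z})=6$, and $\mathrm{dist}(y_z)=5$. The tree may thus use $(s,y_{\bar z})$ and $(y_{\bar z},y_z)$. ♦

**Theorem 4.** *If (ii) is replaced by $\|d-c\|_1\le K$, the problem is NP-complete, even for acyclic networks with $J_0=\emptyset$.*

**Proof.** We transform the question of whether an undirected graph has a vertex cover of size at most $K$. For each vertex $v$, create an arc $(s,v)$ of cost 2. For each edge $e=\{v,w\}$, create arcs $(v,q_e)$, $(w,q_e)$ and $(q_e,t_e)$ of cost 1, and an arc $(s,t_e)$ of cost 3. Require the arcs $(q_e,t_e)$. Given a cover, lowering the cost of $(s,v)$ to 1 for each of its vertices makes all required arcs tight.

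Conversely, consider a certificate. Let $\delta_v$ be the absolute change in the cost of $(s,v)$, and let $\eta_e$ be the total absolute change on the four arcs created for $e$. Assign $e$ to the vertex $v$ on the tree path to $t_e$. Under $c$, this path costs one unit more than $(s,t_e)$, and so $\delta_v+\eta_e\ge1$. The vertices that receive an edge form a cover. Choose one assigned edge for each of them. These edges are distinct, and adding their inequalities shows that the cover has at most $\|d-c\|_1\le K$ vertices. ♦

In the *Preprocessing Minimum Cost Arborescence Problem*, we are given $c$, $K$ and an arc $e$. We ask whether some tree containing $e$ minimizes the total arc cost $d(T)$ for some $d$ with $\|d-c\|_\infty\le K$.

**Theorem 5.** *The Preprocessing Minimum Cost Arborescence Problem is NP-complete, even with $K=1$.*

**Proof.** As in [15], we start from the problem of deciding whether some $s$-$t$ path contains a given arc $e=(i,j)$. It is NP-complete by the work of Fortune, Hopcroft, and Wyllie [10]. Delete the arcs leaving $t$, and then the nodes not reachable from $s$. We may assume that $e$ and $t$ remain and that $j\notin\{s,t\}$, since the other cases are easy. Add the arc $f=(t,j)$. Let $c_e=4$ and $c_f=1$, and give all other arcs cost 2.

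Suppose that a tree $T$ containing $e$ is optimal for a permitted $d$. Then $t$ is a descendant of $j$. Otherwise, replacing $e$ by $f$ would give a cheaper tree, because $d_f\le2<3\le d_e$. So the tree path to $t$ contains $e$, and it avoids $f$.

Conversely, extend an $s$-$t$ path $P$ through $e$ to a tree $T$. Let $d=c-1$ on $T$ and $d=c+1$ elsewhere. Then $d(T)=n+1$. A tree without $f$ pays 3 to enter $j$ and at least 1 to enter each of $n-2$ other nodes. A tree with $f$ cannot contain the whole subpath of $P$ from $j$ to $t$. It therefore pays 2 to enter $j$ and 3 to enter some other node, for a total of at least $n+2$. So $T$ is optimal. ♦

The trees of $G$ are the bases of its directed branching greedoid. The concluding section of [15] lists greedoids with matroids as a case in which preprocessing reduces to optimization, although the proofs there concern matroids and lattices. By Theorem 5, there is no such polynomial reduction for the bases of greedoids unless P = NP.

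## 5. THE TREE PREPROCESSING PROBLEM AS A GAME

In this section, we prove the converse of Theorem 1. The game $\Gamma(l,u)$ is played in rounds on the network itself, with the token starting at $s$. When the token is at $v$, Max has the following options.

1. He may *advance* along any arc $(v,j)$. The token moves to $j$, and the reward is $-u_{vj}$.
2. If $v\ne s$, he may *challenge*. Min then chooses an admissible arc $(i,v)$ and *retreats* along it. The token moves to $i$, and the reward is $l_{iv}$.

Informally, Min names the arcs of her tree as she is asked for them, and Max tries to show that other routes are cheaper.

To put this in the form of Section 2, make each node a position of Max. Give Min one position for each possible challenge, and one position with a single move for each possible advance. Each round then consists of two moves, the first of which has reward 0. There are $O(n+m)$ positions and moves. Let $\rho(l,u)=2\,\mathrm{val}(s)$ be the value per round.

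**Theorem 6.** *A positive instance, even with real bounds, is a yes-instance if and only if $\rho(l,u)\le0$. In that case, the arcs along which an optimal strategy of Min retreats form the tree of a certificate. Hence, by Lemma 2, the Tree Preprocessing Problem transforms in polynomial time to the Mean Payoff Game Problem.*

**Proof.** Suppose that the answer is yes, and let $\pi$ solve (2). Let Min always retreat along an arc that attains the minimum in (2b). A round that takes the token from $v$ to $v'$ then has reward at most $\pi_v-\pi_{v'}$. For an advance this is (2a), and for a retreat it is (2b). The total reward stays bounded above, and so $\rho(l,u)\le0$.

Conversely, suppose that $\rho(l,u)\le0$. Fix an optimal strategy of Min, and take $U$ and $p$ from Game Property 2. Then $s\in U$. Every node can be reached from $s$ by advances, and every position of Min can be reached from a node by a move of Max. So $U$ contains all positions.

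Both moves of an advance along $(v,j)$ are good, which gives $p_v\ge p_j-u_{vj}$. A challenge at $v$ and the selected retreat along $(i,v)$ are also good, which gives $p_v\ge p_i+l_{iv}$. Thus the restriction of $p$ to $N$ solves (2), and Lemma 3 applies to the selected arcs. ♦

**Algorithm 1. The Tree Preprocessing Problem.**

**begin**

&emsp;compute the sets $A_v$ and the bounds $l',u'$ of Lemma 2;

&emsp;compute $\rho(l',u')$ and an optimal strategy of Min in $\Gamma(l',u')$;

&emsp;**if** $\rho(l',u')>0$, **then** stop with the answer no;

&emsp;let $T$ consist of the arcs along which Min retreats;

&emsp;solve (1) for $T,l,u$, and return $T$ with the vector $d$ of Lemma 1;

**end**

For the second step, we use Theorem 1 of the preprint of Lu, Xiao, and Fang [17], in the case of no random positions. It states that the values and optimal positional strategies of a mean payoff game can be computed with a number of arithmetic operations polynomial in the size of the graph. On rational input, all intermediate numbers have polynomial length.

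**Corollary 1.** *With the algorithm of [17] as a subroutine, Algorithm 1 solves the Tree Preprocessing Problem in strongly polynomial time.*

**Proof.** Correctness follows from Theorem 6 and Lemmas 1 and 2. System (1) consists of difference constraints and can be solved by the Bellman-Ford algorithm. So the work outside the subroutine takes $O(nm)$ operations on numbers of polynomial length. ♦

For uniform instances, a single game determines how large a perturbation is needed.

**Theorem 7.** *Let $\mu$ be the minimum mean cost of a cycle with respect to $c$, with $\mu=\infty$ if $G$ is acyclic. For each real $K$ with $0\le K<\mu$, there is a certificate with $\|d-c\|_\infty\le K$ if and only if $K\ge\rho(c,c)$. In particular, if $G$ is acyclic, then*

$$\min\{\|d-c\|_\infty:\text{some shortest path tree for }d\text{ satisfies (i)}\}=\rho(c,c).$$

**Proof.** Since $K<\mu$, the instance with bounds $c-K$ and $c+K$ is positive. Each round of its game pays exactly $K$ less than the same round of $\Gamma(c,c)$. Its value per round is therefore $\rho(c,c)-K$, and Theorem 6 gives the first statement.

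For the second, it remains to see that $\rho(c,c)\ge0$. Fix an optimal strategy of Min, and an arc $(i,v)$ along which it retreats. Max can travel to $i$, and then alternate forever between advancing to $v$ and challenging. This earns an average reward of 0. ♦

If $J_1$ is an entire tree, Min has no choices. Theorem 7 then becomes a mean cycle formula of the kind obtained in [1].

## 6. NARROW INTERVALS AND A SINGLE REQUIRED ARC

The transformation in Theorem 1 uses wide intervals and many required arcs. In this section, we solve the problem directly when the intervals are narrow, and when there is one required arc and no forbidden arc. Running times count arithmetic operations. Let $\Delta=\|u-l\|_\infty$.

**Algorithm 2. Positive Instances with Narrow Intervals.**

**begin**

&emsp;let $\pi^0$ be the vector of distances from $s$ with respect to $l$, and set $\pi:=\pi^0$;

&emsp;**while** some inequality of (2), with left side $\pi_v$, is violated **do**

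&emsp;&emsp;**if** $v=s$ or $\pi_v=\pi^0_v+(n-1)\Delta$, **then** stop with the answer no;

&emsp;&emsp;**else** $\pi_v:=\pi_v+1$;

&emsp;return the answer yes and the vector $\pi$;

**end**

**Theorem 8.** *Algorithm 2 solves a positive instance in $O(nm(\Delta+1))$ time. If the answer is yes, then $\pi$ is the distance vector of a certificate, and no certificate gives any node a smaller distance.*

**Proof.** Let $\pi^*$ be the distance vector of any certificate. Since $l\le d\le l+\Delta$, we have $\pi^0\le\pi^*\le\pi^0+(n-1)\Delta$.

We claim that $\pi\le\pi^*$ throughout the algorithm. The right sides of (2) are nondecreasing functions of $\pi$, and they are integers at the current vector. So if $\pi\le\pi^*$ and an inequality with left side $\pi_v$ is violated, then $\pi_v+1\le\pi^*_v$. This proves the claim. It also shows that $v\ne s$ and $\pi_v<\pi^0_v+(n-1)\Delta$. Thus the algorithm never rejects a yes-instance. If it accepts, then $\pi$ solves (2) with $\pi_s=0$, and Lemma 3 applies.

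For each node, we maintain the number of leaving arcs that violate (2a), and the number of admissible entering arcs $(i,v)$ with $\pi_v\ge\pi_i+l_{iv}$. We also maintain a list of the nodes with a violated inequality. An increase in $\pi_v$ requires examining only the arcs incident to $v$. Each potential is increased at most $(n-1)\Delta$ times, and computing $\pi^0$ takes $O(nm)$ time. ♦

By Lemma 2, an arbitrary instance can be solved in $O(n^3m(\Delta+1))$ time. In particular, uniform instances with $K=1$ are solvable in polynomial time by elementary means, in contrast to the problems of Theorems 2, 3 and 5.

**Theorem 9.** *If $J_0=\emptyset$ and $J_1$ consists of one arc $e=(i,t)$, the Tree Preprocessing Problem can be solved in $O(nm)$ time.*

**Proof.** By Lemma 2, we may assume that the instance is positive. Let $D(v)$ be the distance from $v$ to $t$ with respect to $u$. Consider a walk that ends with $e$ and visits $t$ only at its end. We call it *light* if each of its final segments, starting at a node $v$, has $l$-cost at most $D(v)$. Deleting cycles from a light walk leaves a light path.

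We claim that the answer is yes if and only if there is a light path from $s$. In a certificate, each final segment of the tree path to $t$ is a shortest path for $d$. Since $l\le d\le u$, the tree path is light.

Conversely, let $P$ be a light path from $s$. Let $d=l$ on $P$ and $d=u$ elsewhere, and let $Q$ be a shortest $s$-$t$ path for $d$. If $Q$ does not end with $e$, let $v$ be its last node before $t$ that lies on $P$. The part of $Q$ after $v$ uses no arc of $P$, and so it costs at least $D(v)$. Replacing it by the part of $P$ after $v$ gives a shortest walk that ends with $e$. In either case $e$ is tight, and so it lies in a shortest path tree.

To find a light path, set $\alpha(i)=l_e$ if $l_e\le D(i)$, and set all remaining labels to $\infty$. Make $n$ passes through the arcs $(v,j)$ with $v,j\ne t$. Replace $\alpha(v)$ by $l_{vj}+\alpha(j)$ whenever this number is smaller than $\alpha(v)$ and is at most $D(v)$. Every finite label is the $l$-cost of a light walk. By induction, after $k$ passes $\alpha(v)$ is at most the $l$-cost of any light path from $v$ with at most $k+1$ arcs. Hence the answer is yes exactly when $\alpha(s)$ is finite at the end. Computing $D$ and making the passes each take $O(nm)$ time. ♦

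## 7. SUMMARY AND CONCLUSIONS

When the intervals permit no negative cycle, preprocessing a shortest path tree with required and forbidden arcs is equivalent to deciding a mean payoff game. Given the recently announced algorithms for these games, shortest path trees join matroids and lattices as a tractable case of generalized preprocessing. For matroids and lattices, one optimization at a corner of the box is enough. For shortest path trees, any general algorithm also decides all mean payoff games.

The problem becomes NP-complete with a second root, with intervals that permit negative cycles, with the $L_1$ norm, or with total arc cost as the objective. We do not know whether the transformation of Theorem 1 can be carried out on planar networks.
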